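# REPRESENTATION SYSTEMS OF AUTOMATA BY TEXTS AND FEW NEGATIVE STRINGS

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite automata cannot all be represented by positive samples. We determine how many negative strings must be added in the worst case, when an $n$-state deterministic automaton over a fixed alphabet of $s\ge2$ letters may use $O(n^c)$ positive strings and further correct examples must not disturb the decoding. For $1<c<2$ the answer, up to an arbitrarily small multiple of $n$, is the step function $(\lceil 1/(c-1)\rceil-1)(s-1)n$. For rational $c>2$ it is $(1+o(1))\,n/((c-2)\log_s n)$. The lower bounds hold for arbitrary encoders and decoders, and the upper bounds are attained in polynomial time.

## 1. Representation systems

A finite set of examples can serve as the name of an automaton, provided that the automaton can be recovered from it. Haraguchi and Iimori [8] called such a naming a representation system. It consists of an encoder $f$, which selects correct examples, and a decoder $g$ with $g(f(x))=x$. They asked for a system

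$$\mathbf{AUT}\ \underset{g}{\overset{f}{\rightleftarrows}}\ D^{+},$$

where **AUT** is the class of finite automata and $D^+$ is the class of *texts*, that is, finite sets of positive strings. They proved that none exists. The infinite regular languages do have a system, but the one they gave is a coding which shows nothing of the automaton. For the special class of stem automata they built a system that reads states and return arcs off the text.

With the class $D^\pm$ of finite sets of signed strings, Gold [6] had obtained a system

$$\mathbf{AUT}\ \underset{g}{\overset{f}{\rightleftarrows}}\ D^{\pm}$$

whose decoder stays correct when more correct examples are added. This property has since become the usual requirement on characteristic samples [10] and on teaching without collusion [7]. The system for stem automata lacks it, and [8] attributes the loss to the absence of negative strings. We ask how many negative strings are needed to have the property for all of **AUT**, with samples of polynomial size.

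Fix an alphabet $\Sigma$ of $s\ge 2$ letters, two of which are $a$ and $b$. Automata are deterministic and complete, and we identify them with their languages. We write $L(w)=1$ if $w\in L$ and $L(w)=0$ otherwise. The empty string is $\lambda$. The class $\mathbf{AUT}_n$ consists of the languages accepted with at most $n$ states. Equivalently, they have at most $n$ distinct derivatives $\partial_vL=\{z: vz\in L\}$.

DEFINITION 1. A *Gold system* of a class of automata is a pair of maps $(f,g)$ such that, for each $L$ in the class,

1. $f(L)\in D^\pm$ is consistent with $L$, and
2. $g(D)=L$ for every $D\in D^\pm$ which contains $f(L)$ and is consistent with $L$.

We denote by $p(n)$ the largest number of positive strings in $f(L)$ for $L\in\mathbf{AUT}_n$, and by $q(n)$ the largest number of negative strings. The system is *efficient* if $f$ and $g$ are computable in polynomial time and $g(D)$ is consistent with $D$ for every $D$.

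Members of $D^\pm$ are understood to give no string both signs. Our result is summarized in the following table.

| $p(n)=O(n^c)$ with | least possible $q(n)$ |
|---|---|
| $c>2$ rational | $(1+o(1))\,n/((c-2)\log_s n)$ |
| $c=2$ | $\varepsilon n$ for any $\varepsilon>0$, but not $o(n)$ |
| $3/2\le c<2$ | $(s-1)n$ |
| $4/3\le c<3/2$ | $2(s-1)n$ |
| $1+\frac1{r+1}\le c<1+\frac1r$ | $r(s-1)n$ |

The last three rows are exact up to $\varepsilon n$, for any fixed $\varepsilon>0$ and large $n$. The constant in $O(n^c)$ may depend on $\varepsilon$. An $n$-state automaton has $(s-1)n+1$ arcs outside a spanning tree, and these correspond to the return arcs of a stem automaton. Thus, below quadratic size, the worst-case cost is a whole number of negative strings per return arc. Additional positive strings do not lower that number until the next of the thresholds $\dots,n^{4/3},n^{3/2},n^2$ is reached.

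In Section 2, we prove the lower bounds, with no computability assumption.

In Section 3, we define an expansion procedure $E$ and a sample generator $G$, and show that they give efficient systems meeting every row of the table.

Related works are the following. The systems of Gold [6] and of Oncina and García [14] use $O(n^2)$ signed strings. Learning automata in increasing order of strings was studied in [11, 15]. Birkendorf, Böker and Simon [4] showed that $sn^2$ least counterexamples suffice in polynomial time, and $O(sn\log n)$ with unrestricted time. Goldman and Mathias [7] showed how to turn such learners into teachers, and we use their idea of recording the learner's errors. These bounds count the two signs together. The power of a few negative strings, with no polynomial bound on the text, was studied in [2, 13].

The closest quantitative result is the trade-off of Balcázar, Díaz, Gavaldà and Watanabe [1] between equivalence and membership queries. An upper bound of order $n/\log n$, for some polynomial $p$, can be obtained along their lines, and we do not claim that order as new. Their lower bounds concern a learner who does not know the automaton, and do not apply to an encoder who does. Looking several letters beyond the known states is familiar from conformance testing [5], and exchanging one kind of prediction error for the other is studied in [9]. Lemma 1 refines the counting of neighbouring concepts by Kirkpatrick, Simon and Zilles [12]. To our knowledge, the step function, its thresholds, and the matching bounds for Gold systems are new.

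## 2. Fundamental Results

Suppose that a language omits one string out of many candidates. Its sample may name that string. If it does not, it must, on average, list many of the other candidates. The next lemma makes this precise for $k$ omitted strings at once.

LEMMA 1. *Consider a Gold system of a class containing $\mathbf{AUT}_n$. Let $X_1,\dots,X_k$ be disjoint sets of $m$ strings each, such that*

$$L_x=\Sigma^*\setminus\{x_1,\dots,x_k\}\in\mathbf{AUT}_n\qquad\text{for all }x\in X_1\times\dots\times X_k .$$

*Let $0<\varepsilon\le1$ and $\varepsilon m\ge2$. If $q(n)\le(1-\varepsilon)k$, then some $f(L_x)$ has at least $\varepsilon^2km/4$ positive strings in $X_1\cup\dots\cup X_k$.*

PROOF. If $L\ne L'$, then $f(L)\cup f(L')$ contains a string on which $L$ and $L'$ differ. Otherwise the union would be consistent with both, and $g$ would map it to both.

Call $i$ *silent* for $x$ if $x_i$ does not occur in $f(L_x)$. Each $x$ has at least $\varepsilon k$ silent indices. A *line* of direction $i$ is a set of $m$ tuples which agree outside the coordinate $i$. There are $km^{k-1}$ lines. For a line of direction $i$, let $j$ be the number of its tuples for which $i$ is silent. The mean of $j$ over all lines is at least $\varepsilon m$.

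Let $x$ and $x'$ be two of these $j$ tuples. Their languages differ only on $x_i$ and $x'_i$. Since $i$ is silent for both, either $x'_i$ is a positive string of $f(L_x)$ or $x_i$ is a positive string of $f(L_{x'})$. Hence the samples on this line have, in total, at least $\binom j2$ occurrences of positive strings from $X_i$. No occurrence is counted for two lines.

By convexity and $\varepsilon m\ge2$, the mean of $\binom j2$ is at least $\varepsilon^2m^2/4$. The $m^k$ samples therefore have at least $\varepsilon^2km^{k+1}/4$ such occurrences altogether. ∎

THEOREM 1. *Every Gold system of* **AUT** *has the following properties.*

(a) *If $r\ge1$ is an integer and $p(n)=o(n^{1+1/r})$, then $q(n)\ge(r(s-1)-o(1))\,n$.*

(b) *If $p(n)=O(n^2)$, then $q(n)=\Omega(n)$.*

(c) *If $c>2$ and $p(n)=O(n^c)$, then $q(n)\ge(1-o(1))\,n/((c-2)\log_sn)$.*

PROOF. A language and its complement have equally many derivatives, so we count the derivatives of $F=\{x_1,\dots,x_k\}$.

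(a) Fix $0<\varepsilon<1/(r+2)$, and put

$$m=\lfloor(\varepsilon n)^{1/r}\rfloor,\qquad I=n-(r+2)m^r .$$

Take a prefix-closed set $U$ of $I$ strings. The set $U\Sigma\setminus U$ has $(s-1)I+1$ members, none of which is a prefix of another. For each of its members $u$ and each $1\le j\le r$, let

$$X_{u,j}=\{ua^{j-1}ba^i:0\le i<m\}.$$

These are $k=r((s-1)I+1)$ disjoint sets. Let $F$ contain one string from each.

At most $I$ derivatives of $F$ are taken with respect to strings of $U$. A derivative with respect to $ua^h$, where $u\in U\Sigma\setminus U$ and $0\le h<r$, is determined by $h$ and $r$ exponents below $m$. There are at most $rm^r$ of these. Every other derivative is empty or equals $\{a^i\}$ with $i<m$. The total is at most $I+rm^r+m+1\le n$.

Since $km=\Omega(n^{1+1/r})$, we have $p(n)<\varepsilon^2km/4$ for large $n$. Lemma 1 gives

$$q(n)>(1-\varepsilon)k\ge(1-\varepsilon)\bigl(1-(r+2)\varepsilon\bigr)\,r(s-1)n .$$

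As $\varepsilon$ is arbitrary, (a) follows.

For the other parts, take integers $e\ge0$ and $h\ge1$, and let

$$X_j=\{a^{j-1}bya^i:\ y\in\Sigma^e,\ 0\le i<h\}\qquad(1\le j\le k).\tag{1}$$

Here $m=s^eh$. There are at most $k$ derivatives of $F$ with respect to the strings $a^{j-1}$. There are at most $ke$ with respect to the strings $a^{j-1}by'$, where $y'$ is a proper prefix of the $y$ chosen in $X_j$. Every other derivative is empty or equals $\{a^i\}$ with $i<h$. Hence Lemma 1 applies whenever

$$k(e+1)+h+1\le n.\tag{2}$$

We take the largest such $k$.

(b) Let $h=\lfloor n/2\rfloor$ and $\varepsilon=1/2$, and let $e$ be a constant. Then $\varepsilon^2km/4\sim s^en^2/(64(e+1))$. If $e$ is large enough, this exceeds $p(n)$ for large $n$. Thus $q(n)>k/2=\Omega(n)$.

(c) Fix $\gamma>c-2$ and $0<\varepsilon<1$. Let $e=\lceil\gamma\log_sn\rceil$ and $h=\lceil n/\log n\rceil$. Then $k\sim n/(\gamma\log_sn)$ and $km\ge n^{2+\gamma-o(1)}$. Thus $q(n)>(1-\varepsilon)k$ for large $n$. Finally let $\gamma\to c-2$ and $\varepsilon\to0$. ∎

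## 3. Expansion with Counters

As in [8], we grow an automaton by comparing derivatives, so that each arc either creates a state or returns to an earlier one. Our procedure visits all strings in order and guesses the sign of each before seeing it. The sample records the wrong guesses. A wrong guess 0 costs a positive string and a wrong guess 1 costs a negative string, so the procedure is made reluctant to guess 1.

DEFINITIONS. Strings are ordered by length, and lexicographically within each length. Thus $u<v$ implies $uz<vz$ and $zu<zv$. Let $L$ be any language. At *stage* $w$, the values of $L$ are known exactly on the strings below $w$.

1. A string $u$ *matches* $v$ at stage $w$ if $u<v$ and $L(uz)=L(vz)$ for all $z$ with $vz<w$.
2. A string matched by no string is a *state*. The set of states at stage $w$ is $S_w$.
3. A state which matches $v$ is a *target* of $v$.
4. For $w\neq\lambda$, the automaton $H_w$ has the states $S_w$ and the initial state $\lambda$. A state $u$ is final if $L(u)=1$. The arc from $u$ labelled $\sigma$ leads to $u\sigma$ if this is a state, and to the least target of $u\sigma$ otherwise.
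5. $S_L$ is the set of strings $v$ such that no $u<v$ has $\partial_uL=\partial_vL$.

The first two parts of the following fact show that $H_w$ is well defined.

FACT.

(F1) *$S_w$ contains $\lambda$, is prefix-closed, and can only grow with $w$. Its nonempty members are below $w$.*

(F2) *Matching at a given stage is transitive. If $v$ is not a state, the least string matching $v$ is a target of $v$.*

(F3) *Let $w=vz$ and $v\notin S_w$. If no target $u$ of $v$ has $L(uz)=L(w)$, then $v$ is a state at the next stage.*

(F4) *$H_w$ agrees with $L$ on all strings below $w$.*

(F5) *$S_L$ is prefix-closed and contains every $S_w$. If $L\in\mathbf{AUT}_n$, then $|S_L|\le n$.*

PROOF. (F1) No string is below $\lambda$. If $u$ matches $v$, then $u\sigma$ matches $v\sigma$. A later stage imposes more conditions on a match. A nonempty $v\ge w$ is vacuously matched by $\lambda$.

(F2) Suppose $u'$ matches $u$ and $u$ matches $v$. If $vz<w$, then $uz<w$, so $L(u'z)=L(uz)=L(vz)$. The second assertion follows from transitivity.

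(F3) Suppose $u'$ matches $v$ at the next stage. Then it matches $v$ at stage $w$, and $L(u'z)=L(w)$. Let $u=u'$ if $u'\in S_w$, and let $u$ be a target of $u'$ otherwise. Then $u$ is a target of $v$. Since $u'z<w$, we get $L(uz)=L(u'z)=L(w)$, a contradiction.

(F4) We use induction on $y<w$. The assertion is clear if $y$ is a state. Otherwise write $y=vz$, where $v$ is the shortest prefix that is not a state, and let $u$ be the least target of $v$. Then $uz<y$, and $H_w(y)=H_w(uz)=L(uz)=L(y)$.

(F5) If $u<v$ have the same derivative, so do $u\sigma<v\sigma$, and $u$ matches $v$ at every stage. The members of $S_L$ have distinct derivatives. ∎

The *row* of $v$ is the infinite binary sequence of the values $L(vy)$, with $y$ in increasing order. A finite binary sequence $\varphi$ is a *fork* if some row begins with $\varphi0$ and some row begins with $\varphi1$. If $L\in\mathbf{AUT}_n$, there are at most $n$ distinct rows, and hence at most $n-1$ forks.

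At stage $w=vz$, the known part of the row of $v$ is $\varphi=(L(vy))_{y<z}$. A string $u<v$ matches $v$ exactly when its row begins with $\varphi$. We say that a target $u$ of $v$ *votes* $L(uz)$. This value is known, since $uz<w$. If both votes occur among the targets of $v$, then $\varphi$ is a fork, and we say that $v$ is *split at* $\varphi$.

The procedure has two parameters, both nondecreasing functions of the number of states: a *depth* $d(j)\in\{1,2,\dots\}$ and a *threshold* $T(j)\in\{1,2,\dots,\infty\}$. Put

$$V_w=\{uy:\ u\in S_w,\ |y|\le d(|S_w|)\}\setminus S_w .$$

EXPANSION PROCEDURE $E$.

Every fork has a counter, initially 0. At stage $w$ the following rules are applied.

R1. If $w=\lambda$ or $w\in V_w$, guess 0. No counter changes.

R2. Otherwise $w$ has exactly $d(|S_w|)$ prefixes in $V_w$, namely those that follow its longest prefix in $S_w$. They form the *window*. A member $v$ of the window *objects* if

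- all its targets vote 0, or
- it is split at a fork whose counter is less than $T(|S_w|)$.

Guess 0 if some member objects, and guess 1 otherwise.

R3. After R2, the counters change only if the guess was wrong.

R3–1. If the guess was 0, add 1 to the counter of each fork at which an objecting member is split.

R3–2. If the guess was 1, reset to 0 the counter of each fork at which a member of the window is split.

A string with a wrong guess is an *error*. It is positive or negative according to its true sign.

SAMPLE GENERATOR $G$.

For a regular language $L$, the sample $G(L)$ consists of all errors of $E$ on $L$, with their true signs. In addition, for each $u\in S_L$ with $\partial_uL\ne\emptyset$, it contains the least member of $L$ having the prefix $u$. These additional strings only serve to bound the running time of the decoder.

EXAMPLE. Let $\Sigma=\{a,b\}$, $L=\Sigma^*\setminus\{ab\}$ and $T=\infty$. First take $d=1$. The strings $\lambda,a,b$ are positive errors by R1. At stage $aa$ the window is $\{a\}$, and the only target $\lambda$ votes $L(a)=1$, correctly. At stage $ab$ it votes $L(b)=1$, so $ab$ is a negative error. Now take $d=2$. Then R1 applies to both $aa$ and $ab$. The string $aa$ becomes a positive error, $ab$ is guessed correctly, and $G(L)$ is a text.

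We now count the errors. The window allows us to charge almost all negative errors to return arcs rather than to states. The counters limit what is charged to each return arc. From here on, $p$ and $q$ refer to the encoder $G$, with $q(0)=0$ and $1/\infty=0$.

LEMMA 2. *For integers $r\ge0$ and $1\le j\le n$, put*

$$Q_r(n,j)=r\bigl((s-1)n+1\bigr)+(r+1)\left(\frac n{d(j)}+\frac{4s^{d(n)}n^{1+1/(r+1)}}{T(j)}\right).$$

*Then*

$$q(n)\le Q_r(n,1),\qquad q(n)\le q(j-1)+1+Q_r(n,j),\tag{3}$$

$$p(n)\le 2n+2s^{d(n)}n+\min\bigl\{2s^{d(n)}n^2,\ T(n)\,\bigl(n+d(n)q(n)\bigr)\bigr\}.\tag{4}$$

PROOF. Let $L\in\mathbf{AUT}_n$, and let $V$ be the union of all $V_w$. By (F5),

$$|V|\le n(s+\dots+s^{d(n)})\le2s^{d(n)}n .$$

A string $v$ is split at a given fork $\varphi$ in at most one stage, since the length of $\varphi$ determines the suffix $z$ of that stage $vz$.

We first show that at most $Q_r(n,j)$ negative errors $w$ have $|S_w|\ge j$. Let $B=S_L\Sigma\setminus S_L$ be the set of return arcs. Since $S_L$ is prefix-closed, $|B|\le(s-1)n+1$. Divide $S_L$ into $d(j)$ classes according to length modulo $d(j)$, and let $M$ be a smallest class, possibly empty. Then $|M|\le n/d(j)$.

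Let $w$ be a negative error with $|S_w|\ge j$. Its guess was made by R2, and its window consists of at least $d(j)$ prefixes of consecutive lengths. If they all belong to $S_L$, one belongs to $M$. If not, the shortest one outside $S_L$ belongs to $B$. Hence we can charge $w$ to a member $v\in B\cup M$ of its window. This $v$ did not object, so either all its targets voted 1 or it was split.

To classify forks, put $t=\lfloor n^{1/(r+1)}\rfloor+1$. Then $t^{r+1}>n$ and $2\le t\le2n^{1/(r+1)}$. For an initial segment $\varphi$ of a row, let $\mu(\varphi)$ be the number of distinct rows beginning with $\varphi$. The *level* of $\varphi$ is $\lfloor\log_t\mu(\varphi)\rfloor$. It lies in $\{0,\dots,r\}$ and never increases along a row. Call a fork $\varphi$ *light* if $\varphi0$ has a lower level than $\varphi$, and *heavy* otherwise. There are three cases.

*Case 1: all targets of $v$ voted 1.* By (F3), $v$ becomes a state. Hence $v\in M$, and $v$ is never in a window again. There are at most $|M|$ such errors.

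*Case 2: $v$ was split at a light fork $\varphi$.* Since $L(w)=0$, the row of $v$ begins with $\varphi0$, and its level drops there. This happens at most $r$ times for each $v$. There are at most $r(|B|+|M|)$ such errors.

*Case 3: $v$ was split at a heavy fork.* The counter of this fork was at least $T(j)$ and is now reset. It is therefore enough to count all increments at heavy forks during the whole run, and to divide by $T(j)$.

An increment at $\varphi$ is caused by some $v'\in V$ whose row begins with $\varphi1$, and each pair $(v',\varphi)$ causes at most one. If $\varphi$ is heavy and has level $i$, then

$$\mu(\varphi)<t^{i+1},\qquad \mu(\varphi1)=\mu(\varphi)-\mu(\varphi0)\le\mu(\varphi)-t^i .$$

Thus a fixed row continues with 1 at fewer than $t$ heavy forks of level $i$. The number of increments at heavy forks is at most

$$(r+1)\,t\,|V|\le4(r+1)s^{d(n)}n^{1+1/(r+1)} .$$

The three cases add up to at most $Q_r(n,j)$. With $j=1$ this gives the first inequality of (3).

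For the second, suppose that some negative error has $|S_w|<j$, and let $w$ be the last one. By (F4), $H_w\in\mathbf{AUT}_{j-1}$ agrees with $L$ below $w$. The runs of $E$ on $L$ and on $H_w$ are therefore identical before stage $w$. So at most $q(j-1)$ negative errors precede $w$, and (3) is proved.

It remains to count positive strings. The generator adds at most $n$ of them to the errors. Rule R1 produces at most $1+|V|$ errors. If a positive error has an objecting member whose targets all vote 0, that member becomes a state by (F3). This happens at most $n-1$ times.

Every other positive error increments a counter. There are at most $|V|(n-1)$ increments, one for each pair of a string and a fork. Also, a counter receives at most $T(n)$ increments before its first reset, and at most $T(n)$ after each reset until the next. There are at most $n-1$ counters and at most $d(n)q(n)$ resets in all. These two estimates give (4). ∎

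The errors may be separated by exponentially many stages. The next lemma shows that almost all stages can be skipped.

LEMMA 3. *Suppose that $s^{d(j)}$ is bounded by a polynomial in $j$, and that $d(j)$ and $T(j)$ are computable in time polynomial in $j$. Then $G$ is the encoder of an efficient Gold system of* **AUT**. *For $L\in\mathbf{AUT}_n$, every string of $G(L)$ has length at most $2n+d(n)$.*

PROOF. For $D\in D^\pm$, define a language $L_D$ by running $E$ as follows. If $w$ occurs in $D$, let $L_D(w)$ be its sign there. Otherwise let $L_D(w)$ be the guess. Clearly $L_D$ is consistent with $D$.

If $D$ contains $G(L)$ and is consistent with $L$, then $L_D=L$. Indeed, if the languages agree below $w$, the two runs make the same guess at $w$. Either $w$ occurs in $D$ with its true sign, or $w$ is not an error and the guess is right.

We describe one simulation for both the encoder, which runs $E$ on a given $L$, and the decoder, which runs it on $L_D$. Stage $\lambda$ is executed directly. At a later stage $w$ we store $S_w$, $H=H_w$ and the nonzero counters.

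If $v$ is split at $\varphi$ in stage $vz$, we name $\varphi$ by the pair $(u,z)$, where $u$ is the least target of $v$. This name determines $\varphi$. It also depends only on $\varphi$, because $u$ is the least string whose row begins with $\varphi$.

*Skipping stages.* For $u\in S_w$ and $v\in V_w$ with $u<v$, let $z_{uv}$ be the least $z$ with $H(uz)\ne H(vz)$, if there is one. It has length less than $|S_w|$ and is found in polynomial time in the product of $H$ with itself. By (F4), $u$ is a target of $v$ exactly when $z_{uv}$ does not exist or $vz_{uv}\ge w$.

Let $w'$ be the least string $\ge w$ of one of these kinds:

1. a member of $V_w$;
2. a string $vz_{uv}$, where $v\in V_w$ and $u$ is a target of $v$;
3. for the encoder, a string on which $H$ and $L$ differ; for the decoder, a string occurring in $D$.

This string can be found in polynomial time. For the encoder, note that $H$ and $L$ agree below $w$, so only their least difference is needed.

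We claim that each stage $y$ with $w\le y<w'$ has guess and true value $H(y)$, and changes neither the states, the targets of members of $V_w$, nor the counters. Assume this for the earlier stages of the interval. Since $y$ is not of kind 1, rule R2 applies. Let $y=vz$ with $v$ in the window, and let $u$ be a target of $v$. Then $z<z_{uv}$ if the latter exists, so $u$ votes $H(uz)=H(y)$. All votes are equal, and the guess is $H(y)$.

Since $y$ is not of kind 3, the true value is also $H(y)$. Thus no counter changes and no member of $V_w$ loses a target. No state is created either, since by (F1) a new state would have a prefix in $V_w$ which is also a state. This proves the claim.

If $w'$ does not exist, the claim holds for all $y\ge w$. Then there are no further errors, $H$ accepts the language, and we stop. Otherwise we jump to stage $w'$ and execute it, reading the votes from $H$.

*Updating.* Change the value of $H$ on the single string $w'$, if necessary, to its true value. The resulting automaton has polynomial size and is correct up to and including $w'$. It therefore decides matching at the next stage, by the test used above. Only prefixes of $w'$ can become states. We examine them in increasing order. By (F2), each is a state exactly when no smaller state matches it. We then compute the arcs of the new $H$.

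*The number of executed stages.* Suppose that $w'$ is not of kind 1. By the definition of $H$, the least target of the shortest member of the window votes $H(w')$. If $w'$ is of kind 2, some target votes the opposite value, so one of these two votes is wrong. If $w'$ is of kind 3 for the encoder, the first vote is wrong. In both cases a member of $V_w$ loses a target, and it never regains it.

So each executed stage after $\lambda$ visits a member of the current $V_w$, visits a string of $D$, or destroys a match between a state and a member of $V_w$. The sets $S_w$ and $V_w$ change only by gaining members, except that members of $V_w$ may move to $S_w$. While there are at most $J$ states, at most $2s^{d(J)}J$ strings ever belong to $V_w$. Hence the number of these stages is at most

$$|D|+2s^{d(J)}J(J+1),$$

where $|D|$ is omitted for the encoder. Strings of kinds 1 and 2 have length at most $2J+d(J)$.

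For the encoder we may take $J=n$, by (F5). The least difference of $H$ and $L$ has length less than $2n$, and so do the additional strings of $G(L)$. Every error occurs at an executed stage. This proves the assertions on $G$.

For the decoder, let $J$ be the total length of the strings in $D$, plus 2. If the simulation stops with at most $J$ states, output $H$. As soon as it has more than $J$ states, abandon it and output an automaton accepting exactly the positive strings of $D$. The time is polynomial, and the output is consistent with $D$.

Finally, let $D\supseteq G(L)$ be consistent with $L$. All members of $S_L$, with at most one exception, are prefixes of strings of $D$. Hence $|S_L|\le J$. The simulation is not abandoned, and its output accepts $L_D=L$. ∎

It remains to choose the parameters.

THEOREM 2. (a) *For every integer $r\ge0$ and every $\varepsilon>0$, there is an efficient Gold system of* **AUT** *with*

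$$p(n)=O(n^{1+1/(r+1)}),\qquad q(n)\le(r(s-1)+\varepsilon)\,n\quad\text{for all large }n .$$

(b) *For every rational $c>2$, there is an efficient Gold system of* **AUT** *with*

$$p(n)=O(n^c),\qquad q(n)\le(1+o(1))\,\frac n{(c-2)\log_sn}.$$

PROOF. (a) Fix $0<\delta<1$. Choose integer constants $d\ge(r+1)/\delta$ and $A\ge4(r+1)s^d/\delta^2$, and put

$$d(j)=d,\qquad T(j)=A\lceil j^{1/(r+1)}\rceil .$$

Lemma 3 applies. For $j=\lceil\delta n\rceil$ we have $T(j)\ge A\delta n^{1/(r+1)}$, so (3) gives

$$q(n)\le q(\lceil\delta n\rceil-1)+\bigl(r(s-1)+2\delta\bigr)n+r+1 .$$

Since $\lceil\delta n\rceil-1<\delta n$, iteration yields

$$q(n)\le\frac{r(s-1)+2\delta}{1-\delta}\,n+O(\log n).$$

For small $\delta$ this is the required bound. In particular $q(n)=O(n)$, and (4) gives $p(n)=O(nT(n))=O(n^{1+1/(r+1)})$.

(b) Put $d(j)=1+\lfloor(c-2)\log_sj\rfloor$ and $T(j)=\infty$. Lemma 3 applies, and (4) gives $p(n)=O(s^{d(n)}n^2)=O(n^c)$. Here $Q_0(n,j)=n/d(j)$, so the first inequality of (3) shows that $q(n)\le n$ for all $n$. The second, with $j=\lceil n/\log^2n\rceil$, then gives

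$$q(n)\le j+\frac n{d(j)}=(1+o(1))\,\frac n{(c-2)\log_sn}.\qquad∎$$

We can now state the representation theorem for **AUT**. For $c>1$, let $\kappa(c)$ be the infimum of $\limsup_{n\to\infty}q(n)/n$ over all Gold systems of **AUT** with $p(n)=O(n^c)$.

THEOREM 3. *For a fixed alphabet of $s\ge2$ letters and every real $c>1$,*

$$\kappa(c)=(s-1)\left(\left\lceil\frac1{c-1}\right\rceil-1\right).$$

*For rational $c>2$, the least possible $q(n)$ among these systems is asymptotic to $n/((c-2)\log_sn)$. Both statements remain true if only efficient systems are admitted.*

PROOF. Let $r=\lceil1/(c-1)\rceil-1$. Then $c\ge1+1/(r+1)$, so Theorem 2(a) gives $\kappa(c)\le r(s-1)$ by efficient systems. If $r\ge1$, then $c<1+1/r$, and Theorem 1(a) gives the reverse inequality. If $r=0$, the reverse inequality is trivial. The second statement follows from Theorems 1(c) and 2(b). ∎

REMARK. Theorem 3 also holds if the condition $p(n)=O(n^c)$ is replaced by the condition that the whole sample has total length $O(n^{c+1})$. The upper bounds follow from the length bound of Lemma 3. For the lower bounds, fix $\eta>0$, make the constructions of Theorem 1 with $n-\lceil\eta n\rceil$ states, and put $a^{\lceil\eta n\rceil}$ in front of every string of every $X_i$. The resulting languages lie in $\mathbf{AUT}_n$, and each string counted by Lemma 1 has length at least $\eta n$. The same arguments apply, and we let $\eta\to0$.

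None of the decoders above is told the number of states. Biermann's data space [3], as described in [8], supplies an integer together with the text. If a bound on the number of states is supplied, our lemmas also cover samples larger than polynomial.

COROLLARY. *Let $0\le k\le n-3$. Among the Gold systems of $\mathbf{AUT}_n$ with $q(n)\le k$, the least value $P$ of $p(n)$ satisfies*

$$\left\lfloor\frac{s^{\,n/(k+1)-4}}{4(k+1)}\right\rfloor\le P\le6n^2s^{\,n/(k+1)+1}.$$

PROOF. For the upper bound, take $T=\infty$ and the constant depth $d=\lfloor n/(k+1)\rfloor+1$. By (3) with $r=0$, we have $q(n)\le n/d<k+1$. By (4), $p(n)\le6n^2s^d$.

For the lower bound, take $k+1$ sets of the form (1), with $h=1$ and $e=\lfloor(n-2)/(k+1)\rfloor-1$. Then (2) holds with $k+1$ in place of $k$, and $m=s^e\ge s^{n/(k+1)-4}$. If $m<2(k+1)$, the claimed bound is 0. Otherwise Lemma 1 with $\varepsilon=1/(k+1)$ gives $P\ge m/(4(k+1))$. ∎

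## References

[1] J.L. BALCÁZAR, J. DÍAZ, R. GAVALDÀ and O. WATANABE, *The query complexity of learning DFA*, New Generation Computing 12, 337–358 (1994).

[2] G. BALIGA, J. CASE and S. JAIN, *Language learning with some negative information*, Journal of Computer and System Sciences 51, 273–285 (1995).

[3] A.W. BIERMANN, *An interactive finite state language learner*, Proc. First USA–Japan Computer Conference (1972).

[4] A. BIRKENDORF, A. BÖKER and H.U. SIMON, *Learning deterministic finite automata from smallest counterexamples*, SIAM Journal on Discrete Mathematics 13, 465–491 (2000).

[5] T.S. CHOW, *Testing software design modeled by finite-state machines*, IEEE Transactions on Software Engineering 4, 178–187 (1978).

[6] E.M. GOLD, *Complexity of automaton identification from given data*, Information and Control 37, 302–320 (1978).

[7] S.A. GOLDMAN and H.D. MATHIAS, *Teaching a smarter learner*, Journal of Computer and System Sciences 52, 255–267 (1996).

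[8] M. HARAGUCHI and S. IIMORI, *Representation systems of automata by their texts*, Rep. Fac. Sci. Kagoshima Univ. (Math., Phys. & Chem.) 13, 47–54 (1980).

[9] D.P. HELMBOLD, N. LITTLESTONE and P.M. LONG, *Apple tasting*, Information and Computation 161, 85–139 (2000).

[10] C. DE LA HIGUERA, *Characteristic sets for polynomial grammatical inference*, Machine Learning 27, 125–138 (1997).

[11] O.H. IBARRA and T. JIANG, *Learning regular languages from counterexamples*, Journal of Computer and System Sciences 43, 299–316 (1991).

[12] D. KIRKPATRICK, H.U. SIMON and S. ZILLES, *Optimal collusion-free teaching*, Proc. Algorithmic Learning Theory, PMLR 98 (2019); arXiv:1903.04012.

[13] T. MOTOKI, *Inductive inference from all positive and some negative data*, Information Processing Letters 39, 177–182 (1991).

[14] J. ONCINA and P. GARCÍA, *Inferring regular languages in polynomial updated time*, Pattern Recognition and Image Analysis, World Scientific, 49–61 (1992).

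[15] S. PORAT and J.A. FELDMAN, *Learning automata from ordered examples*, Machine Learning 7, 109–138 (1991).
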